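\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eb}{\mathsf{eb}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fluid networks with decentralized assistance:\\ the achievable decay rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of fluid buffers fed by independent finite-state Markov sources, with fixed routing and a convex set of feasible output rates. Every buffer has its own controller, which observes a prescribed subset of the sources, including those whose fluid can reach that buffer. The two-buffer model with temporary assistance of Latouche, Nguyen and Palmowski describes one rule for one such pattern of information.

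For every pattern, and every network with spare capacity on average, we determine in closed form, up to its boundary, the set of vectors of tail decay rates that can be achieved by any rule. The necessary condition holds even for controllers that know the future of the sources they observe, and it is matched by an explicit rule with non-asymptotic bounds. If each buffer has its own source and starts nonempty, and the controllers observe exact levels instead of sources, the same formula applies to the transitive closure of the graph of observations and routes. For one shared server, the critical capacity is a maximum of sums of effective bandwidths, and it is NP-hard to compute. In the two-buffer model, every fixed threshold leaves Buffer~2 with a strictly smaller decay rate than the same information allows.
\end{abstract}

\section{Introduction}

When several streams of traffic share a processor, a link or a radio channel, some rule must decide who gets the capacity, and that rule is often applied by devices that see only part of the system. For Markov-modulated sources, in use since Anick \emph{et al.}~\cite{ams}, two extreme situations have received most attention. A buffer that is on its own needs an output rate equal to the \emph{effective bandwidth} $\eb(\theta)$ of its input if its tail is to decay at rate $\theta$ \cite{em,kwc}. At the other extreme, one scheduler sees all the buffers. Its decay rates have been computed and optimized by Bertsimas \emph{et al.}~\cite{bpt}, Stolyar and Ramanan~\cite{sr}, Stolyar~\cite{stolyar}, and Venkataramanan and Lin~\cite{vl}, among others. Gopalan \emph{et al.}~\cite{gcs} restrict the information on the channels, but keep a single scheduler that knows every queue length.

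Temporary assistance lies between these extremes. Aggarwal \emph{et al.}~\cite{agkg} and Mahabhashyam \emph{et al.}~\cite{mgk} divide a fixed capacity between two buffers according to the level of Buffer~1 alone, which takes everything when it exceeds a threshold. Latouche, Nguyen and Palmowski~\cite{lnp} allow $N$ ON-OFF inputs per buffer, obtain the distribution of Buffer~1, and give exponential bounds for the tail of Buffer~2. Their motivation includes decentralized mobile networks, in which users must decide how much capacity to lend one another. Bean and O'Reilly~\cite{bo} express the stationary distribution of such two-buffer models through operators, and Bean \emph{et al.}~\cite{dg} approximate it numerically. All these papers evaluate a given family of rules. They do not say what the best rule can do with the same information, or what happens when there are many users, each with its own view of the others.

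We answer both questions for the decay rates of the tails. The answer is easiest to state for $K$ buffers that share one server. Let Buffer~$k$ be fed by its own Markov source, independent of the others, with effective bandwidth $\eb_k$. Let the controller of Buffer~$j$ observe the sources in an arbitrary set $\cO_j$ containing $j$. Then decay rates $\theta_1,\ldots,\theta_K$ can be achieved simultaneously if the capacity is larger than
\begin{equation}\label{eq:cstar}
c^*(\theta)=\max_{S\subseteq\{1,\ldots,K\}}\ \sum_{k\in S}\eb_k\Bigg(\bigg[\sum_{j\in S:\ k\in\cO_j}\frac1{\theta_j}\bigg]^{-1}\Bigg),
\end{equation}
and no rule achieves them if it is smaller. In words, each buffer has a tolerance $1/\theta_j$, and a source benefits from the pooled tolerance of exactly those buffers that observe it. Theorem~\ref{th:main} gives the corresponding formula for open networks with fixed routing, convex capacity constraints, and sources that may feed several buffers. It assumes that each controller observes at least the sources whose fluid can reach its buffer. We know of no earlier characterization for general patterns of information.

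The difficulty is that the capacity constraint must hold at every instant, on every sample path, although no controller need know what the others are doing. The rule that meets it uses no threshold for assistance. Each controller withholds service in proportion to the improbability, measured by a large deviations rate function, of the traffic it has just observed. This is as much as its own tail can afford. When the capacity exceeds (\ref{eq:cstar}), the amounts withheld always leave enough room for everybody.

Several ingredients are classical. Bounding all rules at once by forcing the sources to run at atypical constant rates is the standard argument for a central scheduler \cite{stolyar,vl}. Here we charge each buffer only for the deviations that it observes, and show that the resulting bound is exact. Planning over long frames is borrowed from discrete-review policies \cite{maglaras}, and the addition of tolerances is familiar from risk sharing with exponential utilities \cite{borch}. The use of small control actions as signals, in Section~\ref{sec:levels}, is an old device of decentralized control \cite{sa}; see \cite{ot} for signaling between queues.

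Two limits of our results should be kept in mind. We do not decide whether the boundary of the region is itself achievable. Also, as in \cite{lnp}, the rule is fixed and the level tends to infinity. Our negative results do not cover rules that are retuned for each overflow level.

The paper proceeds as follows. Section~\ref{sec:model} defines the model. We derive the necessary condition in Section~\ref{sec:any}, and in Section~\ref{sec:frame} we construct the matching rule and state the main theorem. Section~\ref{sec:levels} treats controllers that observe levels only. In Section~\ref{sec:one} we specialize to one server and compare the optimum, analytically and numerically, with temporary assistance.

\section{Reference model}\label{sec:model}

There are $K$ infinite buffers and $M$ independent sources. Source~$k$ is driven by an irreducible continuous-time Markov chain $\{\varphi_k(t)\}$ with finite state space, generator $T_k$ and arbitrary initial distribution. In phase $i$, it sends fluid to Buffer~$j$ at rate $r_{jk}(i)\ge0$. We write $A_k(s,t)\in\R_+^K$ for the vector of amounts that it sends during $[s,t]$, $m_k$ for its vector of stationary mean rates, and $m=\sum_km_k$. Inequalities between vectors, and positive parts of vectors, are taken componentwise.

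A fraction $Q_{ij}$ of the fluid leaving Buffer~$i$ enters Buffer~$j$. The matrix $Q$ is substochastic with spectral radius less than one, and we put $G=\mathrm{Id}-Q^{\mathsf T}$. If $d_j(t)$ is the actual output rate of Buffer~$j$ and $D(t)=\int_0^td(s)\,ds$, the vector of levels is
\[
X(t)=X(0)+\sum_kA_k(0,t)-GD(t),
\]
with $X(0)\ge0$ deterministic. The feasible output rates form a compact convex set $\cC\subset\R_+^K$ with nonempty interior, such that $0\le u'\le u\in\cC$ implies $u'\in\cC$. One shared server corresponds to $Q=0$ and $\cC=\{u\ge0:\sum_ju_j\le c\}$.

An \emph{information pattern} is a family of sets $\cO_1,\ldots,\cO_K\subseteq\{1,\ldots,M\}$ such that
\begin{equation}\label{eq:pattern}
k\in\cO_j\ \text{ if } r_{jk}\not\equiv0,\qquad \cO_i\subseteq\cO_j\ \text{ if } Q_{ij}>0 .
\end{equation}
A \emph{rule} is a measurable process $\{d(t)\}$ with two properties:
\begin{itemize}
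\item[(R1)] almost surely, $d(t)\in\cC$ for almost all $t$ and $X(t)\ge0$ for all $t$;
\item[(R2)] $D_j(t)$ is a measurable function of $\{\varphi_k(s):k\in\cO_j,\ s\le t\}$ and of a random seed, which is common to all controllers and independent of the sources.
\end{itemize}
If the restriction $s\le t$ is dropped from (R2), we speak of an \emph{anticipating} rule. In both cases, by (\ref{eq:pattern}), $X_j(t)$ depends only on the seed and on the sources in $\cO_j$. A rule need not be Markovian, stationary or work-conserving. The \emph{decay rate} of Buffer~$j$ is
\[
\eta_j=\liminf_{x\to\infty}\ -\frac1x\log\ \limsup_{t\to\infty}P(X_j(t)>x),
\]
and $\theta\in(0,\infty)^K$ is \emph{achievable} if some rule has $\eta_j\ge\theta_j$ for all $j$. We say that the network has \emph{spare capacity} if
\begin{equation}\label{eq:spare}
[Gu]_j>[m]_j\ \text{ for all } j,\quad\text{for some } u\in\cC .
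\end{equation}
For one server, this means that the total mean input rate is less than $c$.

For $v\in\R^K$, let $\Lambda_k(v)$ be the maximal real eigenvalue of $T_k(v)=T_k+\mathrm{diag}\big(\sum_jv_jr_{jk}(i)\big)$. It is well known that $\Lambda_k$ is convex and analytic, with $\Lambda_k(0)=0$ and $\nabla\Lambda_k(0)=m_k$. A subscript $i$ will indicate the initial phase. We have $E_i[e^{v\cdot A_k(0,t)}]=[e^{tT_k(v)}\mathbf 1]_i$. The Perron--Frobenius eigenvector of $T_k(v)$ is positive and continuous in $v$, and comparing it with $\mathbf 1$ gives
\begin{equation}\label{eq:mgf}
C^{-1}e^{t\Lambda_k(v)}\le E_i[e^{v\cdot A_k(0,t)}]\le Ce^{t\Lambda_k(v)},
\end{equation}
with one constant $C$ for all $i$, all $t\ge0$ and all $v$ in a given compact set.

For fixed $w\in\R_+^K$, put $\lambda_k(z)=\Lambda_k(zw)$ and $I_k(a)=\sup_z\{za-\lambda_k(z)\}$, so that
\begin{equation}\label{eq:legendre}
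a-I_k(a)/z=\lambda_k(z)/z\qquad\text{for } z>0,\ a=\lambda_k'(z).
\end{equation}
By (\ref{eq:mgf}), $\lambda_k$ is the limiting scaled cumulant function of $w\cdot A_k(0,t)$, and it is finite and differentiable on $\R$. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{dz} therefore gives, for $I_k(a)<\infty$, $\eps>0$ and all large $t$,
\begin{equation}\label{eq:ld}
\min_iP_i\big(w\cdot A_k(0,t)>t(a-\eps)\big)\ge e^{-t(I_k(a)+\eps)} .
\end{equation}
When source $k$ feeds a single buffer, its effective bandwidth is $\eb_k(z)=\Lambda_k(z\mathbf 1)/z$.

Our results compare two functions of a weight vector $w\in\R_+^K$. The first,
\[
\sigma(w)=\max_{u\in\cC}\ w\cdot Gu,
\]
is the greatest rate at which the network can remove the weighted content $w\cdot X$. The second is
\begin{equation}\label{eq:F}
F_\theta(w)=\sum_{k=1}^Mb_k(w)\,\Lambda_k\Big(\frac{w}{b_k(w)}\Big),\qquad\text{where }\ b_k(w)=\sum_{j:\ k\in\cO_j}\frac{w_j}{\theta_j}.
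\end{equation}
If $b_k(w)=0$, then $w\cdot A_k\equiv0$ by (\ref{eq:pattern}), and the $k$th term is defined to be zero. Otherwise, let $v^k(w)$ have components $w_j/b_k(w)$ when $k\in\cO_j$, and zero when $k\notin\cO_j$. The function $\Lambda_k$ does not depend on the latter components, so
\begin{equation}\label{eq:box}
\Lambda_k\big(w/b_k(w)\big)=\Lambda_k(v^k(w)),\qquad v^k(w)\in\cV:=\prod_j[0,\theta_j].
\end{equation}
As $\Lambda_k$ is bounded on $\cV$, $F_\theta$ is continuous on $\R_+^K$. It is positively homogeneous, and it is convex because $(w,b)\mapsto b\Lambda_k(w/b)$ is convex for $b>0$.

\section{Analysis for an arbitrary rule}\label{sec:any}

Suppose that all the sources run at atypical rates for a long time, so that fluid must accumulate somewhere. Buffer~$j$ cannot distinguish this event from the more likely one in which only the sources in $\cO_j$ misbehave. Its decay rate therefore limits the share of the excess that it can hold.

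\begin{proposition}\label{pr:nec}
If a rule, possibly anticipating, has $\eta_j\ge\theta_j>0$ for all $j$, then $F_\theta(w)\le\sigma(w)$ for all $w\in\R_+^K$.
\end{proposition}

\begin{proof}
Fix $w$ and $\eps>0$, and write $b_k=b_k(w)$. If $b_k>0$, let $a_k=\lambda_k'(1/b_k)$. If $b_k=0$, let $a_k=0$, in which case $I_k(a_k)=0$. By (\ref{eq:legendre}),
\begin{equation}\label{eq:dual}
F_\theta(w)=\sum_k\big(a_k-b_kI_k(a_k)\big)=\sum_ka_k-\sum_j\frac{w_j}{\theta_j}\sum_{k\in\cO_j}I_k(a_k).
\end{equation}
Define
\[
H_j=\sum_{k\in\cO_j}\big(I_k(a_k)+\eps\big),\qquad x_j=t(H_j+2\eps)/\theta_j .
\]
Take $t$ so large that (\ref{eq:ld}) holds at each $a_k$, that $Ke^{-\eps t}<1$, and that
\[
\limsup_{s\to\infty}P(X_j(s+t)>x_j)<e^{-t(H_j+\eps)}\qquad\text{for all } j .
\]
The last requirement can be met because $\eta_j\ge\theta_j$. Then fix $s$ such that $P(X_j(s+t)>x_j)\le e^{-t(H_j+\eps)}$ for all $j$.

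Let $\cE_k=\{w\cdot A_k(s,s+t)>t(a_k-\eps)\}$ and $\cE=\bigcap_k\cE_k$. The level $X_j(s+t)$ and the events $\cE_k$ with $k\in\cO_j$ are jointly independent of the events $\cE_k$ with $k\notin\cO_j$. With (\ref{eq:ld}) and the Markov property at time $s$, this gives
\[
P\big(X_j(s+t)>x_j\mid\cE\big)=P\Big(X_j(s+t)>x_j\ \Big|\bigcap_{k\in\cO_j}\cE_k\Big)\le\frac{e^{-t(H_j+\eps)}}{e^{-tH_j}}<\frac1K .
\]
Hence, with positive probability, $\cE$ occurs and $X_j(s+t)\le x_j$ for every $j$. On this event, by (R1),
\[
t\sum_k(a_k-\eps)-t\sigma(w)\le w\cdot X(s+t)\le t\sum_j\frac{w_j}{\theta_j}(H_j+2\eps).
\]
We divide by $t$, let $\eps\to0$, and use (\ref{eq:dual}).
\end{proof}

\section{Analysis for the frame rule}\label{sec:frame}

We now assume that $F_\theta(w)<\sigma(w)$ for all nonzero $w\in\R_+^K$. By continuity and homogeneity, there is an $\eps>0$ such that
\begin{equation}\label{eq:slack}
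F_\theta(w)+\eps\sum_jw_j\le\sigma(w)\qquad\text{for all } w\in\R_+^K .
\end{equation}

We first solve a static problem. Let $\mathcal A_k\subset\R_+^K$ be the convex hull of the rate vectors of source $k$. For $a_k=(a_{jk})_j\in\mathcal A_k$, define
\[
J_k(a_k)=\max_{v\in\cV}\ \{v\cdot a_k-\Lambda_k(v)\}\ \ge0,
\]
which measures how improbable it is for source $k$ to sustain the rates $a_k$. For $a=(a_1,\ldots,a_M)\in\prod_k\mathcal A_k$, the \emph{demand} of Buffer~$j$ is
\begin{equation}\label{eq:demand}
g_j(a)=\eps+\sum_{k\in\cO_j}\Big(a_{jk}-\frac{J_k(a_k)}{\theta_j}\Big).
\end{equation}
The next lemma shows that the demands can always be met by decisions taken locally.

\begin{lemma}\label{le:static}
Under (\ref{eq:slack}), the iteration $u^{(0)}=0$, $u^{(n+1)}=(g(a)+Q^{\mathsf T}u^{(n)})^+$ converges for every $a$. Its limit satisfies $u(a)\in\cC$ and $Gu(a)\ge g(a)$, and $u_j(a)$ is a Borel function of $(a_k)_{k\in\cO_j}$ only.
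\end{lemma}

\begin{proof}
Let $w\in\R_+^K$. Since $a_{jk}=0$ for $k\notin\cO_j$,
\[
w\cdot g(a)=\eps\sum_jw_j+\sum_k\big(w\cdot a_k-b_k(w)J_k(a_k)\big).
\]
If $b_k(w)=0$, the $k$th term of the last sum is zero. Otherwise, by (\ref{eq:box}), we may take $v=v^k(w)$ in the definition of $J_k$, and the term is at most $b_k(w)\Lambda_k(w/b_k(w))$. Thus $w\cdot g(a)\le\sigma(w)$ by (\ref{eq:slack}).

The set $G\cC-\R_+^K$ is closed and convex, and its support function equals $\sigma$ on $\R_+^K$ and $+\infty$ elsewhere. It therefore contains $g(a)$, that is, $G\bar u\ge g(a)$ for some $\bar u\in\cC$. As $\bar u\ge0$, we have $\bar u\ge(g(a)+Q^{\mathsf T}\bar u)^+$. The iteration is monotone, so $u^{(n)}$ is nondecreasing and bounded by $\bar u$. Its limit satisfies $0\le u(a)\le\bar u$, whence $u(a)\in\cC$, and $u(a)\ge g(a)+Q^{\mathsf T}u(a)$. Finally, by (\ref{eq:pattern}) and induction, $u^{(n)}_j$ is a continuous function of $(a_k)_{k\in\cO_j}$.
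\end{proof}

For $L\ge1$, we call $[nL,(n+1)L)$ the $n$th \emph{frame}, and write $\hat a_k(n)=A_k(nL,(n+1)L)/L$ for the empirical rates in that frame. The \emph{frame rule} has no output in frame $0$, and throughout frame $n\ge1$ it uses the rates
\begin{equation}\label{eq:rule}
d_j=\min\Big\{u_j(\hat a(n-1)),\ \frac{X_j(nL)}{2L}\Big\}.
\end{equation}
The second term keeps the levels nonnegative. Lemma~\ref{le:static} and induction on $n$ then show that (R1) and (R2) hold. Without routing, $u_j$ is simply $g_j^+$.

The fluid that Buffer~$j$ holds back in one frame is at most $L\sum_{k\in\cO_j}J_k/\theta_j$. The following estimate shows that it can afford this.

\begin{lemma}\label{le:moment}
There is a constant $C_1\ge1$ such that $E_i[e^{LJ_k(\hat a_k(0))}]\le C_1L^K$ for all $k$, $i$ and $L\ge1$.
\end{lemma}

\begin{proof}
The function $v\mapsto v\cdot a_k-\Lambda_k(v)$ is Lipschitz on $\cV$, with a constant $\ell$ that does not depend on $a_k\in\mathcal A_k$. Choose a set $\cV_L\subset\cV$ of $O(L^K)$ points such that every point of $\cV$ is within distance $1/L$ of one of them. Then
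\[
e^{LJ_k(\hat a_k(0))}\le e^{\ell}\sum_{v\in\cV_L}e^{v\cdot A_k(0,L)-L\Lambda_k(v)},
\]
and each summand has expectation at most $C$ by (\ref{eq:mgf}).
\end{proof}

Let $\bar c$ be an upper bound both for $\sum_ju_j$ on $\cC$ and for the total rate at which the sources can feed any one buffer. The next lemma leaves a margin $\bar c$ per frame, which we shall need in Section~\ref{sec:levels}.

\begin{lemma}\label{le:tail}
Assume (\ref{eq:slack}), and let $L\ge1$ be so large that, for all $j$,
\begin{equation}\label{eq:L}
X_j(0)\le3\bar cL\qquad\text{and}\qquad (C_1L^K)^Me^{\theta_j(2\bar c-\eps L)}\le\tfrac12 .
\end{equation}
Consider a rule with no output in frame $0$. Suppose that for each $j$ and each frame $n\ge1$, with $u=u(\hat a(n-1))$,
\begin{itemize}
\item[(i)] the amount routed into Buffer~$j$ from the buffers is at most $L[Q^{\mathsf T}u]_j+\bar c$;
\item[(ii)] if $X_j(nL)\ge2\bar cL$, the output of Buffer~$j$ is at least $Lu_j-\bar c$.
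\end{itemize}
Then
\begin{equation}\label{eq:tail}
P(X_j(t)>x)\le2e^{-\theta_j(x-6\bar cL)}\qquad\text{for all } j,\ t\ge0,\ x\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. Let $S_n=L\sum_k\hat a_{jk}(n)\le\bar cL$ be the input from the sources in frame $n$, and put
\[
Y_n=X_j(nL)-S_{n-1},\qquad \xi_n=\frac L{\theta_j}\sum_{k\in\cO_j}J_k(\hat a_k(n))-\eps L+2\bar c .
\]
Then $Y_1=X_j(0)\le3\bar cL$. For $n\ge1$, $Y_{n+1}$ equals $X_j(nL)$, plus the amount routed into Buffer~$j$ in frame $n$, minus its output in that frame. If $X_j(nL)<2\bar cL$, this is at most $3\bar cL$ by (R1). Otherwise (i), (ii), Lemma~\ref{le:static} and (\ref{eq:demand}) give
\[
Y_{n+1}\le Y_n+S_{n-1}-Lg_j(\hat a(n-1))+2\bar c=Y_n+\xi_{n-1}.
\]
Thus $Y_{n+1}\le\max\{3\bar cL,\ Y_n+\xi_{n-1}\}$ in both cases, and by induction
\[
Y_n\le3\bar cL+Z_n,\qquad Z_n=\max_{0\le l\le n-1}\ \sum_{p=n-1-l}^{n-2}\xi_p,
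\]
where the empty sum is zero.

Given the phases up to time $pL$, the sources evolve independently in frame $p$. By Lemma~\ref{le:moment} and (\ref{eq:L}), the conditional expectation of $e^{\theta_j\xi_p}$ is at most $1/2$. Bounding the maximum by a sum, we obtain $E[e^{\theta_jZ_n}]\le\sum_{l\ge0}2^{-l}=2$.

For $t$ in frame $n\ge1$,
\[
X_j(t)\le X_j(nL)+2\bar cL\le Y_n+3\bar cL\le6\bar cL+Z_n,
\]
and (\ref{eq:tail}) follows from Markov's inequality. In frame $0$ it holds because $X_j(t)\le4\bar cL$.
\end{proof}

Combining this with Section~\ref{sec:any}, we obtain the main result.

\begin{theorem}\label{th:main}
Consider any network and information pattern as in Section~\ref{sec:model}, and let
\[
\Theta=\big\{\theta\in(0,\infty)^K:\ F_\theta(w)\le\sigma(w)\ \text{ for all } w\in\R_+^K\big\},
\]
with $F_\theta$ given by (\ref{eq:F}).
\begin{itemize}
\item[(a)] No $\theta$ outside $\Theta$ is achievable, even by an anticipating rule.
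\item[(b)] If $F_\theta(w)<\sigma(w)$ for all nonzero $w\in\R_+^K$, then $\theta$ is achievable. More precisely, the frame rule, with $\eps$ and $L$ as in (\ref{eq:slack}) and (\ref{eq:L}), satisfies (\ref{eq:tail}).
\item[(c)] If the network has spare capacity, then (b) applies to $s\theta$ for every $\theta\in\Theta$ and $0<s<1$. Hence $\Theta$ is the closure in $(0,\infty)^K$ of the set of achievable vectors.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{pr:nec}. For (b), the rates (\ref{eq:rule}) satisfy $d\le u$, and $d_j=u_j$ when $X_j(nL)\ge2\bar cL$, so Lemma~\ref{le:tail} applies.

For (c), fix $\theta\in\Theta$ and $w\ne0$, compute $b_k=b_k(w)$ at $\theta$, and let
\[
f(s)=\sum_{k:\ b_k>0}b_k\Lambda_k(sw/b_k)-s\sigma(w).
\]
For $s>0$ we have $f(s)=s\,(F_{s\theta}(w)-\sigma(w))$. The function $f$ is convex, with $f(0)=0$ and $f(1)\le0$, and $f'(0)=w\cdot m-\sigma(w)<0$ by (\ref{eq:spare}). Hence $f<0$ on $(0,1)$. Finally, $\Theta$ is closed in $(0,\infty)^K$ because $F_\theta(w)$ is continuous in $\theta$.
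\end{proof}

In particular, once the network has spare capacity, neither foresight nor common randomness enlarges the closure of the achievable set. The frame rule needs only a common clock and the totals of the previous frame.

The theorem also settles the criterion that is customary for central schedulers. For weights $B_j>0$, the decay rate of $\max_jX_j/B_j$ is $\min_jB_j\eta_j$. Under (\ref{eq:spare}), its supremum over all rules is therefore $\sup\{z>0:(z/B_1,\ldots,z/B_K)\in\Theta\}$.

\section{Observed levels}\label{sec:levels}

Temporary assistance is triggered by a level, so it is natural to consider controllers that observe levels instead of sources. What one controller learns then depends on what the others do. In this section $M=K$, source $j$ feeds Buffer~$j$ only (possibly at rate zero), and $X_j(0)>0$ for all $j$. Controller $j$ observes, without error, the levels of the buffers in an arbitrary set $\cN_j$ containing $j$. Nobody observes a phase.

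Draw an arc from $i$ to $j$ if $i\in\cN_j$ or $Q_{ij}>0$, and let
\begin{equation}\label{eq:closure}
\cO_j=\{k:\text{ there is a directed path from } k\text{ to } j\}.
\end{equation}
These sets satisfy (\ref{eq:pattern}).

A \emph{level rule} satisfies (R1), and determines $d_j(t)$ from $t$, the seed and $\{X_i(s):i\in\cN_j,\ s\le t\}$. Like any feedback law, it must define the dynamics unambiguously. The buffers in $\cO_j$ receive neither fluid nor information from the others, and we require that their outputs up to time $t$ be measurable functions of the seed and of their own sources up to time $t$. This is automatic, by induction, when the rates are revised only at fixed epochs without an accumulation point. Every level rule is thus a rule for the pattern (\ref{eq:closure}).

\begin{theorem}\label{th:levels}
Under the assumptions of this section, Theorem~\ref{th:main} remains true for the pattern (\ref{eq:closure}) when only level rules are allowed, with a modified frame rule in (b). In particular, if the graph is strongly connected and the network has spare capacity, level rules achieve the same region, up to its boundary, as a central scheduler that observes all the phases.
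\end{theorem}

\begin{proof}
Part (a) is inherited, and (c) follows from (b) as before. We prove (b). Take $L>1$ satisfying (\ref{eq:L}). There is no output in frame $0$. In each frame $n\ge1$, the first unit of time is used to exchange numbers, and the rates (\ref{eq:rule}) are used for the remaining $L-1$ units. We assume inductively that all levels are positive at time $nL$.

Choose $\delta>0$ such that any one buffer may be drained at rate $\delta$ while the others are idle, and such that distinct input rates of the same source differ by more than $2\delta$. Divide the first unit of time into $4K^3$ equal slots, each assigned in advance to at most one controller. In a slot assigned to $i$, only Buffer~$i$ is drained, at a constant rate $z\in(0,\delta]$.

During that slot, the slope of $X_l$ is $r_{ll}(\varphi_l(t))-G_{li}z$, and $|G_{li}|\le1$. The true input rate is therefore the possible rate nearest to the slope, so an observer of $X_l$ recovers $G_{li}z$. If there is an arc from $i$ to $j$, then $G_{li}\ne0$ for some $l\in\cN_j$. Indeed, we may take $l=i$ if $i\in\cN_j$, since $Q_{ii}<1$, and $l=j$ otherwise. Thus controller $j$ reads $z$.

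To send a real number $y$, controller $i$ uses two slots, with rates
\[
z_0=\min\{\delta,\ X_i(nL)/4\}\qquad\text{and}\qquad z_0/(1+e^y),
\]
whose ratio determines $y$. Signals remove at most a quarter of $X_i(nL)$ during the frame, and (\ref{eq:rule}) removes at most half. All levels therefore stay positive.

At the start of frame $n$, controller $i$ knows the pair $(\Delta X_i,\Delta D_i)$ of increments of its own level and output over frame $n-1$. In each of $K$ rounds, every controller sends all the pairs that it knows, in an order fixed in advance. This takes at most $4K^3$ slots. Afterwards, controller $j$ knows the pair of every $k\in\cO_j$. If $k\in\cO_j$ and $Q_{ik}>0$, then $i\in\cO_j$, so it can compute the input
\[
L\hat a_{kk}(n-1)=\Delta X_k+\Delta D_k-\sum_iQ_{ik}\Delta D_i
\]
of every source $k\in\cO_j$, and hence its rate (\ref{eq:rule}).

We have thus defined a level rule. The first unit of time routes at most $\bar c$ into any buffer, and costs at most $\bar c$ of planned output. Conditions (i) and (ii) of Lemma~\ref{le:tail} hold, and (\ref{eq:tail}) follows.
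\end{proof}

The construction relies on exact observation, and we make no claim for noisy measurements of the levels.

As an example, take $K$ buffers in series, with separate capacities $c_j$, each observing only its own level. Then $\cO_j=\{1,\ldots,j\}$ and $\sigma(w)=\sum_jc_j(w_j-w_{j+1})^+$, with $w_{K+1}=0$. Splitting the level sets of $w$ into maximal intervals writes $w$ as a positive combination of indicators of intervals. Along this combination, $\sigma$ is additive and $F_\theta$ is subadditive. It is therefore enough to test intervals, and $\Theta$ is given by
\[
\sum_{k=i}^j\eb_k\bigg(\Big[\frac1{\theta_k}+\cdots+\frac1{\theta_j}\Big]^{-1}\bigg)\le c_j\qquad\text{for } 1\le i\le j\le K .
\]
These inequalities describe the limits of local traffic shaping along a route.

\section{One server, with ON-OFF inputs}\label{sec:one}

Let $Q=0$ and $\cC=\{u\ge0:\sum_ju_j\le c\}$, and let source $k$ feed Buffer~$k$ only, with $M=K$. Then $\sigma(w)=c\max_jw_j$, and for the indicator $\mathbf 1_S$ of a set of buffers, $F_\theta(\mathbf 1_S)$ is the sum that appears in (\ref{eq:cstar}). Since $F_\theta$ is convex and positively homogeneous,
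\[
F_\theta(w)\le\int_0^{\max_jw_j}F_\theta\big(\mathbf 1_{\{j:\,w_j>s\}}\big)\,ds\le c^*(\theta)\max_jw_j .
\]
Theorem~\ref{th:main} now gives the result announced in the Introduction.

\begin{corollary}\label{co:one}
For one server, one independent finite-state Markov source per buffer, and any information pattern, $\theta$ is achievable if $c>c^*(\theta)$ and is not achievable if $c<c^*(\theta)$.
\end{corollary}

From now on the inputs are of ON-OFF type. One input with peak rate $R$, which switches off at rate $\alpha$ and on at rate $\beta$, has effective bandwidth
\begin{equation}\label{eq:onoff}
\eb(z)=\frac{Rz-\alpha-\beta+\sqrt{(Rz-\alpha-\beta)^2+4\beta Rz}}{2z}.
\end{equation}
Even for identical inputs, the maximum in (\ref{eq:cstar}) depends on the combinatorial structure of the pattern. Join two distinct buffers by an edge if at least one of them observes the source of the other. Let $\iota$ be the independence number of this graph, that is, the largest number of pairwise nonadjacent buffers.

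\begin{proposition}\label{pr:hard}
Let every source be one ON-OFF input with $R=2$, $\alpha=1$ and $\beta=1/(8K^3)$, and let $\theta_j=1$ for all $j$. Then $\iota\le c^*(\theta)\le\iota+1/2$. Consequently, for general patterns, it is NP-hard to compute $c^*(\theta)$ with an error smaller than $1/4$.
\end{proposition}

\begin{proof}
For $z>0$, the eigenvalue $z\,\eb(z)$ is nonnegative, and it is at least the diagonal entry $2z-1$ of its matrix. By (\ref{eq:onoff}), it is at most $(2z-1)^++\sqrt{2\beta z}$. For $1\le n\le K$, this gives
\[
(2-n)^+\le\eb(1/n)\le(2-n)^++1/(2K).
\]
Let $\nu(S)$ be the number of buffers in $S$ whose source is observed by no other member of $S$. The sum in (\ref{eq:cstar}) then lies between $\nu(S)$ and $\nu(S)+1/2$. The buffers counted by $\nu(S)$ are pairwise nonadjacent, and $\nu(S)=|S|$ if $S$ is independent. Hence $\max_S\nu(S)=\iota$. Every graph arises from some pattern, and computing the independence number is NP-hard \cite{karp}.
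\end{proof}

Five such buffers on a ring, each observing its two neighbors, thus have $c^*\le2.5$. Splitting them into groups of mutual observers, with a dedicated capacity for each group, would require at least $3$. Note also that the frame rule never has to find the maximizing set.

We finally return to the model of \cite{lnp}. There are two buffers, and source $k$ is the superposition of $N$ independent ON-OFF inputs with parameters $R_k$, $\alpha_k$, $\beta_k$ and total mean rate $\rho_k$. As in that paper, $NR_k>c$ and $\rho_1+\rho_2<c$. We use $\lambda_k$ and $I_k$ with $w=\mathbf 1$. The function $\lambda_k$ is strictly convex, and $\eb_k$, which is $N$ times (\ref{eq:onoff}), increases strictly from $\rho_k$ to $NR_k$. With $1/\gamma=1/\theta_1+1/\theta_2$, the region $\Theta$ is as follows:
\[
\begin{array}{lll}
\text{separate,} & \cO_1=\{1\},\ \cO_2=\{2\}: & \eb_1(\theta_1)+\eb_2(\theta_2)\le c;\\[3pt]
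\text{one-sided,} & \cO_1=\{1\},\ \cO_2=\{1,2\}: & \max\{\eb_1(\theta_1),\ \eb_1(\gamma)+\eb_2(\theta_2)\}\le c;\\[3pt]
\text{central,} & \cO_1=\cO_2=\{1,2\}: & \max\{\eb_1(\theta_1),\ \eb_2(\theta_2),\ \eb_1(\gamma)+\eb_2(\gamma)\}\le c.
\end{array}
\]
Temporary assistance is a one-sided rule. The one-sided region has a corner $(\theta_1^*,\theta_2^*)$, the unique solution of
\[
\eb_1(\theta_1^*)=c,\qquad \eb_1(\gamma^*)+\eb_2(\theta_2^*)=c,\qquad 1/\gamma^*=1/\theta_1^*+1/\theta_2^* .
\]
By Theorem~\ref{th:main}, no rule has $\eta_1>\theta_1^*$, and one-sided rules achieve vectors arbitrarily close to this corner. Threshold rules do not.

\begin{proposition}\label{pr:thr}
In this two-buffer model, there is a number $\bar\eta<\theta_2^*$, depending only on the sources and on $c$, with the following property. Every rule that drains Buffer~1 at rate $c$ whenever $X_1>x^*$, for some fixed $x^*\ge0$, has $\eta_2\le\bar\eta$.
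\end{proposition}

\begin{proof}
Let $a_1=\lambda_1'(\gamma^*)>\rho_1$, $a_2=\lambda_2'(\theta_2^*)$ and $\bar a_1=\min\{a_1,c\}$. By (\ref{eq:legendre}) and the equations of the corner,
\[
\frac{I_1(a_1)+I_2(a_2)}{\theta_2^*}=a_1-\frac{I_1(a_1)}{\theta_1^*}+a_2-c .
\]
The supremum that defines $I_1(a_1)$ is attained only at $\gamma^*$, and $0<\gamma^*<\theta_1^*$. Hence $I_1(a_1)>0$ and $I_1(a_1)>\theta_1^*(a_1-c)$, so that $a_1-I_1(a_1)/\theta_1^*<\bar a_1$. Moreover, $I_1(\bar a_1)\le I_1(a_1)$ because $\rho_1<\bar a_1\le a_1$. It follows that $\bar a_1+a_2>c$ and
\[
\bar\eta:=\frac{I_1(\bar a_1)+I_2(a_2)}{\bar a_1+a_2-c}<\theta_2^* .
\]

Fix a small $\eps>0$, and cut an interval $[s,s+t]$, with $t=n\tau$, into $n$ pieces of length $\tau$. Consider the event that, in every piece, source 1 produces more than $\tau(\bar a_1-\eps)$ and source 2 more than $\tau(a_2-\eps)$. For $\tau$ large and fixed, (\ref{eq:ld}) and the Markov property show that its probability is at least $e^{-t(I_1(\bar a_1)+I_2(a_2)+2\eps)}$, for all $s$ and $n$.

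On this event, let $s'$ be the last time in $[s,s+t]$ at which $X_1\le x^*$. The output of Buffer~1 over the interval is at least
\[
(\bar a_1-\eps)(s'-s-\tau)-x^*+c(s+t-s')\ \ge\ (\bar a_1-\eps)t-c\tau-x^* .
\]
If there is no such time, the output is $ct$ and the same bound holds. The two outputs add up to at most $ct$, so
\[
X_2(s+t)\ge(\bar a_1+a_2-c-2\eps)t-c\tau-x^* .
\]
Letting $s\to\infty$, then $n\to\infty$, and then $\eps\to0$ gives $\eta_2\le\bar\eta$.
\end{proof}

The last two paragraphs of the proof apply to any positive rates $\bar a_1\le c$ and $a_2<NR_2$ whose sum exceeds $c$, and the bound may be optimized over them.

For a numerical comparison, we take $N=1$ and $c=2.6$, and give both sources the parameters used for Buffer~1 in \cite{lnp}: $R=12.48$, $\alpha=11$ and $\beta=1$. The inverse of $\eb$ is $y\mapsto\alpha/(R-y)-\beta/y$, and $\theta_1^*\approx0.729$. Table~\ref{tab:rates} shows the supremum of the achievable $\theta_2$ for three values of $\theta_1$. Its last row is the bound for threshold rules obtained with $\bar a_1=a_2=\lambda_1'(z)\approx1.616$, where $\eb(z)=c/2$.

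\begin{table}[h]
\centering
\caption{Best decay rate for Buffer~2, given the rate $\theta_1$ required for Buffer~1.}\label{tab:rates}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
$\theta_1$ & $0.3$ & $0.5$ & $0.7$\\
\hline
central & $0.729$ & $0.376$ & $0.310$\\
one-sided & $0.277$ & $0.256$ & $0.246$\\
separate & $0.112$ & none & none\\
\hline
any fixed threshold & $\le0.215$ & $\le0.215$ & $\le0.215$\\
\hline
\end{tabular}
\end{table}

The gap between the first two rows is the price of Buffer~1 not observing source 2, and no rule can reduce it. The gap between the second row and the last is due to the threshold, and the frame rule removes it up to an arbitrarily small error.

\end{document}
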